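\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\CV{{\mathrm{\scriptscriptstyle CV}}}
\def\N{\mathrm{N}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large Validity of relaxed sensitivity bounds for treatment effects\\ under data-driven tuning}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Under the marginal sensitivity model, the width of a sample sensitivity interval is a minimized quantile loss, so overfitting makes a study look more robust than it is. Tan (2022) relaxed the underlying linear program, which adds the Lasso penalty to the bound. We ask whether this addition is large enough when the penalty level is tuned for prediction. We allow the effective sparsity to be as large as $n^{1-\delta}$, where overfitting can exceed sampling error. If the effective sparsity is a vanishing fraction of the number of regressors, the addition suffices under cross validation. On fine grids it also suffices under every tuning rule whose excess risk is within a factor less than 2 of the best, and the constant 2 is sharp. If the fraction does not vanish, the answer depends on the distribution of the coefficients. For orthogonal designs and $K$-fold cross validation, adding $a$ times the penalty suffices for all distributions with a mode at zero if and only if $a\ge 1-1/K$. The multiplier 1 given by duality is therefore the smallest that works for every $K$. For some other distributions coverage tends to zero, but validity is restored by appending pure-noise regressors.

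\section{Introduction}

A sensitivity analysis reports how far a treatment effect could be moved by unmeasured confounding of a given strength. For the marginal sensitivity model of Tan (2006), Dorn \& Guo (2023) found the sharp bounds, and Dorn et al.~(2025) found doubly robust estimating functions. Tan (2022) wrote the upper bound as an inverse probability weighted mean plus a multiple of the minimal loss in a weighted quantile regression. Good outcome predictors thus narrow the population interval. Useless predictors also narrow the sample interval, because they reduce the training loss.

To handle many regressors, Tan (2022, Section 5.1) replaced the balance equations of the sample linear program by box constraints. By duality, this amounts to fitting the quantile regression with a Lasso penalty and adding the penalty to the bound. The addition matters in his simulations, which use cross validation. In one correctly specified setting it raises the coverage of a nominal 90\% interval from 0.754 to 0.912. His theory does not account for this gain. It assumes sparsity below $\sqrt n$ and a penalty level that dominates every coordinate of the score, and then the addition is not needed. He notes that cross validation lies outside that theory.

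The size of the added term comes from duality, and its tuning parameter comes from prediction. Neither was chosen to offset overfitting. We ask whether they nevertheless do so, and how much of the penalty has to be added. Let $m$ be the number of regressors and $s\le n^{1-\delta}$ the effective sparsity defined in Section \ref{sec:ass}. We obtain the following answers.
\begin{itemize}
\item[(i)] If $s=o(m)$, which is automatic for $m\ge n$, the addition suffices under $K$-fold cross validation. It also suffices for any rule whose excess risk is within a factor $\kappa$ of the best on a grid with ratio $q$, provided $\kappa q<2$. It can fail if $\kappa q>2$. The regressors may be correlated and the quantile model may be misspecified.

\item[(ii)] Suppose that $s$ is of order $m\gg\sqrt n$ and the design is orthogonal. Under cross validation, adding $1-1/K$ times the penalty suffices if the coefficient magnitudes have a nonincreasing density, or if at most a third of them are nonzero. No smaller multiplier covers the first class.

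\item[(iii)] Without such a condition, no fixed multiplier suffices, even if all models are correct. This failure requires $m$ to be small relative to $n$. It is removed by appending independent noise regressors.
\end{itemize}

\noindent{\bf Related works.}
For least squares, the optimal value of the Lasso objective is the natural Lasso estimator of the error variance (Yu \& Bien 2019). Their two-sided error bounds use a penalty level that dominates the score, and they examine cross validation by simulation. See also Reid et al.~(2016). Our question concerns the sign of the error, at penalty levels where domination need not hold.

Chetverikov et al.~(2021) obtained convergence rates for the cross-validated Lasso and stressed that cross validation often violates domination. Miolane \& Montanari (2021) analyzed cross validation for least squares with Gaussian designs and $m$ proportional to $n$. In the proportional regime, arXiv:2612.48699 studies the gap between the penalties that are optimal for training samples and for the full sample. Our separation of a noise part from a signal part is related to the noise barrier and large signal bias of Bellec (2018). These works concern estimation error and tuning. We know of no earlier result on the one-sided validity of the penalized optimal value under such tuning.

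Overfitting can also be avoided by evaluating the loss on held-out data, as in Dorn et al.~(2025) and Ji et al.~(2023). That gives a different estimator, and we do not claim that relaxation improves on it. Our subject is the in-sample bound given by the relaxed linear program.

\section{Setup and sensitivity model}

We observe $n$ independent copies of $(Y,T,X)$, with treatment $T\in\{0,1\}$ and $Y=Y^1$ when $T=1$. The distribution may change with $n$. We treat upper bounds for $\mu^1=E(Y^1)$. Lower bounds and the other arm follow by changing signs and labels. The sensitivity model requires the density ratio of $P(Y^1|T=0,X)$ to $P(Y^1|T=1,X)$ to lie in $[\Lambda^{-1},\Lambda]$, for a fixed $\Lambda>1$.

Put $\tau=\Lambda/(\Lambda+1)$, $c_\Lambda=\Lambda-\Lambda^{-1}$ and $\rho(y)=\tau y_++(1-\tau)(-y)_+$. Let $h=(1,h_1(X),\ldots,h_m(X))^\T$, and let $\pi^*(X)$ be the propensity score. For every $\beta$,
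\[
\mu^{1+}(\beta)=E\Big[TY+T\frac{1-\pi^*(X)}{\pi^*(X)}\{Y+c_\Lambda\rho(Y-h^\T\beta)\}\Big]\ge\mu^1 ,
\]
and the bound is sharp if $h^\T\beta$ is the conditional $\tau$-quantile (Tan 2022, Proposition 1). The expectations that define our targets are assumed finite.

Let $\hat\pi$ be a fitted propensity score, $\hat W=T(1-\hat\pi)/\hat\pi$, and $\hat\eta$ a fitted mean regression. With $\tilde E$ denoting the sample average, define
\[
\ell(\beta)=\tilde E\{\hat W\rho(Y-h^\T\beta)\},\qquad
\hat\mu(\beta)=\tilde E\{TY/\hat\pi-(T/\hat\pi-1)\hat\eta\}+c_\Lambda\ell(\beta).
\]
Write $|\beta|_1=\sum_{j\ge1}|\beta_j|$, which omits the intercept. Let $\hat\beta_\lambda$ minimize $\ell(\beta)+\lambda|\beta|_1$. We take a minimizer with at most $n$ nonzero slopes, as is always possible. For $a\ge0$, consider
\[
\hat\mu_a(\lambda)=\hat\mu(\hat\beta_\lambda)+a\,c_\Lambda\lambda|\hat\beta_\lambda|_1 .
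\]
The choices $a=0$ and $a=1$ are the estimators of Tan (2022) without and with relaxation.

Let $W=Tw(X)$ be the limiting weight, which need not be correct, and let $\bar\beta$ minimize $E\{W\rho(Y-h^\T\beta)\}$. Then, exactly,
\begin{equation}
\hat\mu_a(\lambda)=\hat\mu(\bar\beta)+c_\Lambda\Delta_a(\lambda),\qquad
\Delta_a(\lambda)=\ell(\hat\beta_\lambda)+a\lambda|\hat\beta_\lambda|_1-\ell(\bar\beta).
\label{eq:Delta}
\end{equation}
The addition offsets overfitting when $\Delta_a\ge-o_p(n^{-1/2})$.

For cross validation, fix $K\ge2$ and divide the sample into $K$ equal folds. On the complement of each fold, fit the propensity score and then the penalized quantile regression. Evaluate the loss on the fold, using the full-sample weights. Let $\hat\lambda_\CV$ minimize the sum of these $K$ losses over a grid. The final estimator is refitted on the full sample.

\section{Sample sensitivity analysis with data-driven tuning}

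\subsection{Assumptions}\label{sec:ass}

Let $\epsilon=Y-h^\T\bar\beta$ have density $f(\cdot|X)$ given $T=1$ and $X$, and let $\psi=\tau-1\{\epsilon<0\}$. Define
\[
H=E\{Wf(0|X)hh^\T\},\quad \Sigma=E(W^2\psi^2hh^\T),\quad
s=\sum_{j=1}^m\min(n\bar\beta_j^2,1),
\]
and $L=\log\{n(m+1)\}$. The effective sparsity $s$ is at most the number of nonzero slopes, and at most $\sqrt n|\bar\beta|_1$. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_H^2=u^\T Hu$.

\begin{ass}\label{ass}
For constants $C<\infty$ and $0<\delta\le1/2$:
\begin{itemize}
\item[(i)] $0\le w\le C$, each $h^\T u$ has sub-Gaussian norm at most $C\|u\|$, and $L=n^{o(1)}$;
\item[(ii)] $f(\cdot|X)$ is bounded by $C$ and $C$-Lipschitz, and the eigenvalues of $H$ and $\Sigma$ are at least $1/C$;
\item[(iii)] $s\le n^{1-\delta}$;
\item[(iv)] on the full sample and on each training sample, the weights fitted there satisfy $\sum_i(\hat W_i-W_i)^2=O_p(n^{1/2-\delta})$;
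\item[(v)] the grid is deterministic and geometric, with ratio $q\in(1,C]$ and $n^{o(1)}$ points; its smallest point is $o(n^{-1/2})$ and its largest is at least $2Ln^{-1/2}$.
\end{itemize}
\end{ass}

Conditions (i)--(ii) also bound the eigenvalues above. Under the conditions of Tan (2022, Theorem S1), regularized calibrated weights satisfy (iv) when the sparsity of the propensity model times its log dimension is $O(n^{1/2-\delta})$. Condition (v) allows penalty levels small enough to interpolate the data.

\subsection{Sparse coefficients}

The following nonnegative quantity is the cost of relaxation in a noiseless quadratic problem:
\[
\bar\Delta(\lambda)=\min_\beta\{\tfrac12\|\beta-\bar\beta\|_H^2+\lambda|\beta|_1\}\le\lambda|\bar\beta|_1 .
\]
Locally, $\|\beta-\bar\beta\|_H^2/2$ is the excess quantile risk. For a constant $\kappa\ge1$, call a data-dependent grid point $\hat\lambda$ \emph{$\kappa$-optimal} if, with probability tending to one,
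\[
\|\hat\beta_{\hat\lambda}-\bar\beta\|_H^2\le\kappa\min_{\lambda\in\text{grid}}\|\hat\beta_\lambda-\bar\beta\|_H^2 .
\]

Our counterexamples use the following \emph{Gaussian example}. The treatment is a fair coin independent of $X\sim\N(0,I_m)$, and $h=(1,X^\T)^\T$. Given $T=1$, the outcome is linear in $X$ with independent $\N(0,1)$ error. We use $\hat\pi=1/2$ and $\hat\eta=0$. Then $H$ and $\Sigma$ are constant multiples of the identity, and $\mu^{1+}(\bar\beta)$ is the sharp bound.

\begin{thm}\label{thm:two}
Let $q$ and $\kappa$ be fixed.

(i) Suppose that Assumption \ref{ass} holds, and that $s=o(m)$ or $m=o(\sqrt n)$. If $\kappa q<2$, every $\kappa$-optimal rule satisfies
\[
\Delta_1(\hat\lambda)\ge\{1-\kappa q/2-o_p(1)\}\bar\Delta(\hat\lambda)-o_p(n^{-1/2}).
\]

(ii) If $\kappa q>2$, there are a Gaussian example with $m=n$ and a grid, satisfying Assumption \ref{ass}, and a $\kappa$-optimal rule for which $\sqrt n\,\Delta_1(\hat\lambda)\to-\infty$ in probability.
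\end{thm}

The proof shows that noise raises the excess risk and lowers the optimal value by the same amount. Moving up one grid point removes nearly all of this noise, at a cost in bias that is controlled by $\bar\Delta$. A rule that predicts well therefore cannot leave much noise in the fit. For cross validation, the restriction on $q$ can be dropped, because the penalty is tuned on smaller and hence noisier samples.

\begin{thm}\label{thm:cv}
Suppose that Assumption \ref{ass} holds, and that $s=o(m)$ or $m=o(\sqrt n)$. Then
\[
\Delta_1(\hat\lambda_\CV)=\{1+o_p(1)\}\bar\Delta(\hat\lambda_\CV)+o_p(n^{-1/2}).
\]
\end{thm}

\subsection{Dense coefficients and the critical multiplier}

The remaining case is that $s$ is of order $m$, and $m$ is at least of order $\sqrt n$. We study it for orthogonal designs, with coefficients measured in standard errors.

\begin{ass}\label{ass:dense}
We have $m/\sqrt n\to\infty$ and $q\to1$. The matrix $H$ is diagonal, with $H_{jj}=\omega$ and $\Sigma_{jj}=\sigma^2$ for $j\ge1$, where $\omega$ and $\sigma$ are constants. The empirical distribution of $\{\sqrt n\,\omega|\bar\beta_j|/\sigma:1\le j\le m\}$ converges in 2-Wasserstein distance to a law $\Pi$ with $\Pi\{0\}<1$.
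\end{ass}

Call $\Pi$ \emph{unimodal} if it consists of a possible atom at zero and a nonincreasing density on $(0,\infty)$. This covers centered normal, Laplace and uniform coefficients of any scale, and their mixtures with zero.

\begin{thm}\label{thm:dense}
Suppose that Assumptions \ref{ass}--\ref{ass:dense} hold. Each conclusion below holds with probability tending to one, for some constant $c_0>0$.
\begin{itemize}
\item[(i)] If $a\ge1-1/K$, and $\Pi$ is unimodal or $\Pi\{0\}\ge2/3$, then $\Delta_a(\hat\lambda_\CV)\ge c_0m/n$.
\item[(ii)] If $a<1-1/K$ and $\Pi$ is uniform on $[0,b]$, with $b$ a sufficiently large constant, then $\Delta_a(\hat\lambda_\CV)\le-c_0m/n$.
\item[(iii)] For any fixed $a$, if $\Pi$ is a point mass at a sufficiently large constant $b$, then $\Delta_a(\hat\lambda_\CV)\le-c_0m/n$.
\end{itemize}
\end{thm}

With five folds, the critical multiplier for unimodal coefficients is $0.8$. The estimator without relaxation thus fails on this class, and the relaxed estimator does not. All three cases occur in the Gaussian example, for instance with $m=\lfloor n^{3/4}\rfloor$. There $\hat\lambda_\CV$ is of order $n^{-1/2}$, which is below the largest coordinate of the score. So part (i) is not explained by domination of the score.

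\subsection{Confidence intervals}

Suppose that ordinary inference works when $\bar\beta$ is given. That is, for some $V>0$ and a variance estimator $\hat V$,
\begin{equation}
\sqrt n\{\hat\mu(\bar\beta)-\mu^{1+}(\bar\beta)\}\to_d\N(0,V),\qquad \hat V\to_pV.
\label{eq:oracle}
\end{equation}
This concerns a weighted mean of a fixed response. It holds in our Gaussian examples by the central limit theorem. It is also standard for a correct, fixed-dimensional logistic model fitted by calibration, with $\hat\eta$ linear in the same regressors. The selected fit may replace $\bar\beta$ in $\hat V$, because our proofs give $\tilde E|h^\T(\hat\beta_{\hat\lambda}-\bar\beta)|^2\to_p0$. Let $z_c$ be the upper $c$-quantile of $\N(0,1)$. Identity (\ref{eq:Delta}) and Slutsky's theorem give the following.

\begin{cor}\label{cor:ci}
Under (\ref{eq:oracle}), consider the interval $(-\infty,\,\hat\mu_a(\hat\lambda)+z_c(\hat V/n)^{1/2}]$. In the settings of Theorems \ref{thm:two}(i) and \ref{thm:cv} with $a=1$, and of Theorem \ref{thm:dense}(i), it covers $\mu^{1+}(\bar\beta)$, and hence $\mu^1$, with asymptotic probability at least $1-c$. In the Gaussian examples for Theorem \ref{thm:two}(ii) with $a=1$ and for Theorem \ref{thm:dense}(ii)--(iii), it covers the sharp bound with probability tending to zero.
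\end{cor}

\section{Further development}

Theorem \ref{thm:cv} repairs the failure in Theorem \ref{thm:dense}(iii), with no knowledge of the coefficients and no orthogonality.

\begin{cor}\label{cor:pad}
Suppose that Assumption \ref{ass}(i)--(iv) holds. Append to $h$ a further $n$ standard normal regressors, independent of each other and of the data, and use a grid satisfying (v) for the enlarged model. Then the target bound is unchanged and $\Delta_1(\hat\lambda_\CV)\ge-o_p(n^{-1/2})$.
\end{cor}

Indeed, the new target coefficients are zero, and $H$ and $\Sigma$ acquire diagonal blocks $H_{00}I$ and $\Sigma_{00}I$. Assumption \ref{ass} continues to hold, and now $s=o(m)$.

Our results have several limits. They establish validity, and the intervals can be conservative by more than a standard error, as Theorem \ref{thm:cv} quantifies. The density condition excludes binary outcomes. We take (\ref{eq:oracle}) as given and prove nothing new about high-dimensional mean regression. We use a deterministic grid and refit the weights within training samples, whereas Tan (2022) anchors the grid at a data-dependent value. We have not determined the critical multiplier for dense coefficients with correlated designs.

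\section*{References}
\begin{description}\setlength{\itemsep}{-2pt}
\item A sharp boundary for cross-validated lasso penalties (2027), arXiv:2612.48699.
\item Bellec, P.C. (2018) The noise barrier and the large signal bias of the Lasso and other convex estimators, arXiv:1804.01230.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013) {\em Concentration Inequalities}, Oxford University Press.
\item Chatterjee, S. (2005) A simple invariance theorem, arXiv:math/0508213.
\item Chetverikov, D., Liao, Z., and Chernozhukov, V. (2021) On cross-validated Lasso in high dimensions, {\em Annals of Statistics}, 49, 1300-1317.
\item Donoho, D.L. and Johnstone, I.M. (1995) Adapting to unknown smoothness via wavelet shrinkage, {\em Journal of the American Statistical Association}, 90, 1200-1224.
\item Dorn, J. and Guo, K. (2023) Sharp sensitivity analysis for inverse propensity weighting via quantile balancing, {\em Journal of the American Statistical Association}, 118, 2645-2657.
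\item Dorn, J., Guo, K., and Kallus, N. (2025) Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding, {\em Journal of the American Statistical Association}, 120, 331-342.
\item Ji, W., Lei, L., and Spector, A. (2023) Model-agnostic covariate-assisted inference on partially identified causal effects, arXiv:2310.08115.
\item Knight, K. (1998) Limiting distributions for $L_1$ regression estimators under general conditions, {\em Annals of Statistics}, 26, 755-770.
\item Miolane, L. and Montanari, A. (2021) The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning, {\em Annals of Statistics}, 49, 2313-2335.
\item Reid, S., Tibshirani, R., and Friedman, J. (2016) A study of error variance estimation in Lasso regression, {\em Statistica Sinica}, 26, 35-67.
\item Sampford, M.R. (1953) Some inequalities on Mill's ratio and related functions, {\em Annals of Mathematical Statistics}, 24, 130-132.
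\item Tan, Z. (2006) A distributional approach for causal inference using propensity scores, {\em Journal of the American Statistical Association}, 101, 1619-1637.
\item Tan, Z. (2022) Model-assisted sensitivity analysis for treatment effects under unmeasured confounding via regularized calibrated estimation, arXiv:2209.11383.
\item Wintner, A. (1938) {\em Asymptotic Distributions and Infinite Convolutions}, Edwards Brothers.
\item Yu, G. and Bien, J. (2019) Estimating the error variance in a high-dimensional linear model, {\em Biometrika}, 106, 533-546.
\end{description}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}
\begin{center}{\Large Supplementary Material}\end{center}

\section{Technical details}

Assumption \ref{ass} is in force, $n$ is large, and $C$ denotes constants that may change between lines. The Bernstein, Efron--Stein, Gaussian Poincar\'e, symmetrization and contraction inequalities are used in their standard forms (Boucheron et al.~2013). We rescale by
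\[
\theta=\sqrt n\,\bar\beta,\qquad u=\sqrt n(\beta-\bar\beta),\qquad t=\sqrt n\,\lambda .
\]
The variance factor $v$ is $1$ for the full sample and $v_K=K/(K-1)$ for a training sample.

\subsection{A Gaussian quadratic problem}

Let $u(x)$ minimize
\[
Q(u;x)=\tfrac12\|u\|_H^2-x^\T u+t|\theta+u|_1 ,
\]
and let $g\sim\N(0,v\Sigma)$. The noiseless solution is $u^1=u(0)$. Put $b^1=\theta+u^1$ and $z^1=-Hu^1$. The pure-noise solution $u^0$ is $u(g)$ with $\theta$ replaced by zero. Define
\begin{gather*}
S(t)=Q(u^1;0)=n\bar\Delta(\lambda),\qquad R_1(t)=\|u^1\|_H^2,\qquad R_0(t,v)=E\|u^0\|_H^2,\\
B(t,v)=E\min_uQ(u;g),\qquad R(t,v)=E\|u(g)\|_H^2 .
\end{gather*}
Clearly $R_1\le2S$, and $S(qt)\le qS(t)$ for $q\ge1$.

Let $\mathcal Z=\{z:z_0=0,\ \|z\|_\infty\le t\}$. The vector $x-Hu(x)$ is a subgradient of $t|\cdot|_1$ at $\theta+u(x)$, so it lies in $\mathcal Z$. In particular, $z^0=g-Hu^0$ is the projection of $g$ on $\mathcal Z$ in the norm $\|\cdot\|_{H^{-1}}$. The Euclidean distance $e_t(x)$ from $x$ to $\mathcal Z$ satisfies $e_t^2(x)=x_0^2+\sum_{j\ge1}(|x_j|-t)_+^2$. Hence $R_0$ is continuous and nonincreasing in $t$, and
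\begin{equation}
R_0\asymp Ee_t^2(g)\asymp1+\sum_{j\ge1}\frac{\exp\{-t^2/(2v\Sigma_{jj})\}}{(1+t)^3},
\qquad R_0(t,v)=vR_0(t/\sqrt v,1).
\label{eq:R0}
\end{equation}
Thus $R_0\asymp m$ for bounded $t$, and $R_0=O(1)$ for $t\ge L$. For fixed $q>1$,
\begin{equation}
R_0(qt,v)\le o(1)R_0(t,v)+C\quad\text{as }t\to\infty.
\label{eq:decay}
\end{equation}

For $d=u-u^1$, the difference $Q(u;x)-Q(u^1;x)$ equals $\frac12\|d\|_H^2-x^\T d$ plus the term $t|b^1+d|_1-t|b^1|_1-d^\T z^1$. Coordinate by coordinate, this term is at least $\sum_{j\ge1}(t-|z_j^1|)|d_j|\ge0$. So for $0\le t'\le t$,
\begin{align}
Q(u;x)-Q(u^1;x)&\ge\tfrac12\|d\|_H^2-x^\T d,\label{eq:basic0}\\
Q(u;x)-Q(u^1;x)&\ge\tfrac12\|d\|_H^2+(t-t')|d|_1-\{\|z^1\|+e_{t'}(x)\}\|d\|.\label{eq:basic}
\end{align}

\begin{lem}\label{lem:gauss}
(a) $R_0\le R\le C(R_0+R_1)$, $\ R_1\le C(1+t^2)s$, and $S-Cm\le B\le S$.

(b) $R_1$ is continuous, and $R_1(t)\le R_1(qt)\le q\{S(t)+R_1(t)/2\}$ for $q\ge1$.

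(c) For $t>0$, $\ 0\le S-R_0/2-B\le CS/t$ and $|R^{1/2}-(R_0+R_1)^{1/2}|\le C(S/t)^{1/2}$.
\end{lem}

\begin{proof}
(a) Since $g-Hu(g)\in\mathcal Z$, we have $\|u(g)\|_H\ge\|u^0\|_H$. The upper bound on $R$ follows from (\ref{eq:basic}) with $t'=t$. The bounds on $B$ follow from (\ref{eq:basic0}) and $EQ(u^1;g)=S$. For $R_1$, form $b$ from $\theta$ by deleting the slopes with $|\theta_j|\le t$, and suppose that $s_t$ slopes remain. Strong convexity gives
\[
R_1\le\|b-\theta\|_H^2+2t\sqrt{s_t}\|b-b^1\|-\|b-b^1\|_H^2\le C\sum_{j\ge1}\min(\theta_j^2,t^2).
\]

(b) Let $u'$ and $b'$ be the noiseless solutions at $qt$, and use the $H$ inner product. Monotonicity of subgradients gives $\langle qu^1-u',u'-u^1\rangle\ge0$. By the Cauchy--Schwarz inequality, $\|u^1\|_H\le\|u'\|_H\le q\|u^1\|_H$. This gives monotonicity and, with the last display at $t=0$, continuity. Also $\langle u',b'\rangle\le0$ and $-\langle u',b^1\rangle\le qt|b^1|_1$. Therefore
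\[
\|u'\|_H^2=\langle u',u^1\rangle+\langle u',b'-b^1\rangle\le q(R_1+t|b^1|_1)=q(S+R_1/2).
\]

(c) Both $u^0$ and $z^0$ are odd Lipschitz functions of $g$. They have mean zero, and $E(z_j^0)^2\le C$ by the Poincar\'e inequality. The pure-noise problem has optimal value $-\|u^0\|_H^2/2$. The triangle inequality for the penalty then gives
\[
B\le EQ(u^0+u^1;g)\le S-R_0/2 .
\]
For a lower bound, set $z'_j=z_j^1(1-|z_j^0|/t)$. Then $z=z^0+z'$ lies in $\mathcal Z$, so $\min Q\ge\theta^\T z-\frac12\|g-z\|_{H^{-1}}^2$. Since $z'$ is even in $g$, the terms $\theta^\T z^0$ and $(z')^\T u^0$ have mean zero. Hence
\[
B\ge E\{\theta^\T z'-\tfrac12\|z'\|_{H^{-1}}^2\}-R_0/2 .
\]
The expression in braces equals $S$ when $z'$ is replaced by $z^1$. We have $E(z_j'-z_j^1)^2\le C(z_j^1/t)^2$, $\|z'\|^2\le\|z^1\|^2\le CS$, and $\sum_j|z_j^1\theta_j|\le t|b^1|_1+\|z^1\|\|u^1\|\le CS$. So the replacement changes the expectation by at most $CS/t$. This proves the first claim. Strong convexity now gives $E\|u(g)-u^0-u^1\|_H^2\le CS/t$, and $E\|u^0+u^1\|_H^2=R_0+R_1$ gives the second.
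\end{proof}

\subsection{Reduction of the quantile problem}

For a subsample $I$, let $\ell_I$ be its average weighted loss, and put $F_I(u)=n\{\ell_I(\bar\beta+u/\sqrt n)-\ell_I(\bar\beta)\}$. Let $\hat u_t$ be the rescaled fit, which minimizes $F_I(u)+t|\theta+u|_1$. Set
\[
k=k(t,v)=R_0+R_1+\sqrt n,\qquad N=n^{1-\delta/3},\qquad M=n^{\delta/300}.
\]
Call $t$ \emph{regular} for $v$ if $\max(R_0,R_1)\le N$. Then $k/n\le3M^{-100}$. The regular values form an interval with endpoints $0\le t_1<t_2\le\infty$, which contains $[L,CL]$. By (\ref{eq:R0}), a value that is regular for $v_K$ is regular for $1$. Note that $M$ exceeds every fixed power of $L$.

\begin{lem}\label{lem:transfer}
Let $I$ be the full sample or a training sample. Uniformly over any deterministic set of $n^{o(1)}$ regular values,
\[
F_I(\hat u_t)+t|\theta+\hat u_t|_1=B(t,v)+o_p(k),\qquad \|\hat u_t\|_H^2=R(t,v)+o_p(k).
\]
With probability tending to one, $\|\hat u_t\|^2\ge N^2/(CnL)$ for all $t$ that are not regular.
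\end{lem}

\begin{proof}
We work on an event of probability tending to one on which two bounds hold. First, the sums in Assumption \ref{ass}(iv) are at most $\sqrt nM^{-200}$. Second, for all sets $J$ of observations, all $D\ge1$, and all $u$ in the span of $\theta$ and any $D$ coordinate vectors,
\begin{equation}
\sum_{i\in J}(h_i^\T u)^2\le CL(|J|+D)\|u\|^2 .
\label{eq:design}
\end{equation}
Here $h_i=h(X_i)$. To verify (\ref{eq:design}), note that for unit vectors $\alpha$ and $u$, the sum $\sum_{i\in J}\alpha_ih_i^\T u$ has mean $O(|J|^{1/2})$ and a centered part of bounded sub-Gaussian norm. Take $1/4$-nets of the two spheres, and a union bound over the at most $e^{L(|J|+D)}$ choices of index sets of the given sizes.

Fix a regular $t$. In Steps 1--3, ``with high probability'' allows a further exceptional probability $n^{o(1)}/M$. This permits a union bound over $t$.

\emph{Step 1: quadratic approximation.} Let
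\[
U=\{u^1+d:\|d\|\le M\sqrt k,\ \|d\|_1\le M^2k\}.
\]
If $t\le1$ then $k\ge m/C$. So the number of nonzero slopes of $b^1$ is at most $\min(m,\|z^1\|^2/t^2)\le Ck/\max(1,t^2)$. Split $d$ into blocks of $\lceil M^2k\rceil$ coordinates in decreasing order of magnitude. The norms of the blocks sum to at most $2M\sqrt k$. With $y_i=h_i^\T u/\sqrt n$, inequality (\ref{eq:design}) gives
\begin{equation}
\sum_{i\in J}y_i^2\le CLM^2k(|J|+M^2k)/n\qquad(u\in U).
\label{eq:U}
\end{equation}
By the Cauchy--Schwarz inequality, replacing $\hat W$ by $W$ changes $F_I$ on $U$ by at most $Cn^{1/4}M^{-99}\sqrt{Lk}\le k/M$. After this replacement, the identity of Knight (1998) gives
\[
F_I(u)=-\xi^\T u+v\sum_{i\in I}W_ir_i(y_i),\qquad
r_i(y)=\int_0^y(1\{\epsilon_i\le x\}-1\{\epsilon_i\le0\})\,dx ,
\]
where $\xi=vn^{-1/2}\sum_{i\in I}W_i\psi_ih_i$ has mean zero and covariance $v\Sigma$. The second term has mean $\frac12\|u\|_H^2+O(\|u\|^3/\sqrt n)$.

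Split this term at $\zeta=M^{-10}$. If $|\epsilon_i|>\zeta$, then $0\le r_i(y)\le(|y|-\zeta)_+$. By (\ref{eq:U}),
\[
\sum_i(|y_i|-\zeta)_+\le\max_J\big\{C|J|M\sqrt{Lk/n}+CM^2k\sqrt{L|J|/n}-\zeta|J|\big\}
\le\frac{CLM^4k^2}{n\zeta}.
\]
The mean of this part is at most $C\|u\|^3/(\zeta\sqrt n)$, since $f$ is bounded. Both bounds are below $k/M$.

For the part with $|\epsilon_i|\le\zeta$, the centered sum at $u^1$ has variance $O(k)$. Let $\varsigma_i$ be independent random signs. Symmetrization, contraction and Bernstein's inequality bound the expected supremum of the centered increments over $U$ by
\[
CM^2k\,E\Big\|n^{-1/2}\sum_{i\in I}\varsigma_iT_i1\{|\epsilon_i|\le\zeta\}h_i\Big\|_\infty
\le CM^2k(\sqrt{\zeta L}+L/\sqrt n)\le k/M^2 .
\]
Thus, with high probability and with the fitted weights,
\begin{equation}
\sup_{u\in U}|F_I(u)-\tfrac12\|u\|_H^2+\xi^\T u|\le Ck/M .
\label{eq:quad}
\end{equation}

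\emph{Step 2: localization.} Let $t'=(1-L^{-2})t$. Bernstein's inequality gives $P(|\xi_j|>y)\le2\exp\{-y^2/(2v\Sigma_{jj}+Cy/\sqrt n)\}$. For $y\le L$ this is at most $C\exp\{-y^2/(2v\Sigma_{jj})\}$. The tails beyond $L/2$ contribute $O(1)$ to $Ee_{t'}^2(\xi)$. For $t\le L$ we have $t^2-t'^2\le2$. Comparison with (\ref{eq:R0}) yields $Ee_{t'}^2(x)\le CL^3k$ for both $x=\xi$ and $x=g$. So $e_{t'}^2(x)\le Mk$ with high probability. Then, by (\ref{eq:basic}),
\begin{equation}
Q(u;x)\le Q(u^1;x)+k\quad\Longrightarrow\quad\|d\|\le C\sqrt{Mk},\quad t|d|_1\le CL^2Mk .
\label{eq:local}
\end{equation}
Such a $u$ is interior to $U$; for $t\le1$, use $\|d\|_1\le\sqrt{m+1}\|d\|$. By (\ref{eq:quad}), the empirical objective is larger on the boundary of $U$ than at $u^1$. Convexity gives $\hat u_t\in U$. The empirical optimal value and $Q(\hat u_t;\xi)$ are therefore both $\min Q(\cdot;\xi)+O(k/M)$, and $\|\hat u_t-u(\xi)\|^2\le Ck/M$.

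\emph{Step 3: replacing $\xi$ by $g$.} We apply Lindeberg's method to a smoothed minimum, as in Chatterjee (2005). Let $\mathcal U=U\cap(u^1+M^{-5}\mathbb Z^{1+m})$, so that $\log|\mathcal U|\le CLM^7k$.

Round each coordinate of $d=u(x)-u^1$ at random, without bias, to a neighboring multiple of $M^{-5}$. The total variance is at most $M^{-5}\|d\|_1\le kM^{-3}$. The expected penalty is unchanged at coordinates with $b_j^1=0$, and the others add at most $CkM^{-5}$. So some rounded point $\tilde u$ has $Q(\tilde u;x)\le\min Q+CkM^{-3}$. It belongs to $\mathcal U$ by (\ref{eq:local}), and $\|\tilde u-u(x)\|^2\le CkM^{-3}$.

Define $\Psi_\gamma(x)=\min_{u\in\mathcal U}\{Q(u;x)+\gamma\|u\|_H^2/2\}$ for $\gamma\in\{0,M^{-2}\}$. Strong convexity gives $\Psi_\gamma\ge\min Q+\gamma\|u(x)\|_H^2/(2+2\gamma)$. Evaluating at $\tilde u$ gives an upper bound. Since $\|u(x)\|^2\le CMk$,
\begin{equation}
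\Psi_0=\min Q+O(kM^{-3}),\qquad 2M^2(\Psi_{M^{-2}}-\Psi_0)=\|u(x)\|_H^2+O(k/M).
\label{eq:net}
\end{equation}

Let $\tilde\Psi_\gamma$ replace the minimum by $-A^{-1}\log\sum_{\mathcal U}\exp(-A\{\cdot\})$, with $A=M^{11}$. The error is at most $CLkM^{-4}$. Write $g$ as a sum of $|I|$ independent and identically distributed Gaussian vectors. If $z$ is a summand of $\xi$ or of $g$, then $z^\T u$ has sub-Gaussian norm at most $\nu=CM\sqrt{k/n}$ for $u\in\mathcal U$, and $A\nu\to0$.

Let $x$ be independent of $z$, and let $\langle\cdot\rangle$ denote the average over $\mathcal U$ under the exponential weights at $x$. The $j$th derivative of $y\mapsto\tilde\Psi_\gamma(x+yz)$ is $-A^{j-1}$ times the $j$th cumulant of $z^\T u$ under the tilted weights. For $j\le3$ and $0\le y\le1$, its absolute value is at most
\[
CA^{j-1}\langle|z^\T u|^je^{A|z^\T u|}\rangle\langle e^{A|z^\T u|}\rangle .
\]
By the Jensen and H\"older inequalities, this has $L_2$ norm at most $CA^{j-1}\nu^j$. Exchanging summands one at a time gives
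\[
|E\tilde\Psi_\gamma(\xi)-E\tilde\Psi_\gamma(g)|\le CnA^2\nu^3\le CkM^{-25}.
\]
The Efron--Stein inequality bounds both variances by $Cn\nu^2\le CM^2k$. As $k\ge\sqrt n\ge M^{300}$, we get $\Psi_\gamma(\xi)-\Psi_\gamma(g)=O(kM^{-3})$ with high probability.

By (\ref{eq:net}), $\min Q(\cdot;\xi)$ and $\|u(\xi)\|_H^2$ are within $O(k/M)$ of their Gaussian counterparts. The gradient of $\min Q(\cdot;x)$ is $-u(x)$, which is Lipschitz in $x$. So the Poincar\'e inequality bounds the variances of both counterparts by $CR\le Ck$. With Step 2, this proves the two expansions.

\emph{Step 4: values that are not regular.} Suppose that $t_1>0$. At $t_1$ we have $R_0=N$ and $R_1\le CL^2NM^{-200}$. With $d=\hat u_{t_1}-u^1$, the penalty is at least $(z^1)^\T(b^1+d)=S-o_p(N)$. Since $B\le S-N/2$, we obtain $F_I(\hat u_{t_1})\le-N/2+o_p(N)$.

Suppose that $t_2<\infty$. At $t_2$ we have $R_1=N$, so $t_2\ge M^{100}/C$ by Lemma \ref{lem:gauss}(a). With probability tending to one, $\|\xi\|_\infty\le L$. Then (\ref{eq:local}) gives $\xi^\T d=o_p(N)$ for $d=\hat u_{t_2}-u^1$, and (\ref{eq:basic0}) gives $\|d\|^2=o_p(N)$. Also $\xi^\T u^1=O_p(\sqrt N)$. Hence $F_I(\hat u_{t_2})=N/2+o_p(N)$ by (\ref{eq:quad}).

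The training loss $F_I(\hat u_t)$ is nondecreasing in $t$. So, with probability tending to one, $|F_I(\hat u_t)|\ge N/3$ whenever $t$ is not regular. But $\rho$ is Lipschitz, and (\ref{eq:design}) with $D=n+1$ gives $|F_I(\hat u_t)|\le C\sqrt{nL}\|\hat u_t\|$. The last claim follows.
\end{proof}

\begin{lem}\label{lem:select}
Let $\hat t$ come from a $\kappa$-optimal rule, with $v=1$, or from cross validation, with $v=v_K$ and $\kappa=1$. With probability tending to one, $\hat t$ is regular for $v$. Uniformly over regular grid points $t$,
\[
R(\hat t,v)\le\kappa R(t,v)+o_p\{k(\hat t,v)+k(t,v)\}.
\]
\end{lem}

\begin{proof}
The grid has a point in $[L,CL]$, where $k\le CL^2n^{1-\delta}=o\{N^2/(nL)\}$. For a $\kappa$-optimal rule, both claims now follow from Lemma \ref{lem:transfer}.

Cross validation minimizes $\sum_JF_J(\hat u_t)$, where each fold $J$ is independent of the fit evaluated on it. Let $u$ be a multiple of that fit, determined by the training sample, with $\|u\|^2\le N$. With weights $W$, the variable $F_J(u)$ has conditional mean $\{1/2+o(1)\}\|u\|_H^2$ and conditional variance at most $C\|u\|^2$. By (\ref{eq:design}), the fitted weights change it by at most $Cn^{1/4}M^{-100}\sqrt L\|u\|$. Chebyshev's inequality at deviation $M\|u\|$ therefore gives, uniformly over the grid,
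\[
F_J(u)=\{1/2+o_p(1)\}\|u\|_H^2+o_p(\sqrt n).
\]
If $\|\hat u_t\|^2>N$, apply this to $u=\sqrt N\hat u_t/\|\hat u_t\|$. Convexity and $F_J(0)=0$ give $F_J(\hat u_t)\ge N/C$. By Lemma \ref{lem:transfer}, the criterion is $KR(t,v_K)/2+o_p(k)$ at regular points and at least $N^2/(CnL)$ elsewhere. Both claims follow.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:two} and \ref{thm:cv}}

We begin with the part common to Theorems \ref{thm:two}(i) and \ref{thm:cv}. Write $S=S(\hat t)$. By Lemmas \ref{lem:transfer}--\ref{lem:select},
\begin{equation}
n\Delta_1=B(\hat t,1)+o_p\{S+R_0(\hat t,1)+\sqrt n\}.
\label{eq:main}
\end{equation}
If $m=o(\sqrt n)$, Lemma \ref{lem:gauss}(a) gives both conclusions. By passing to subsequences, we may thus assume that $m\ge\sqrt n/C$ and $s=o(m)$. On the event $\hat t\ge L$, Lemma \ref{lem:gauss}(c) gives both conclusions. So consider $\hat t<L$. All grid points in $[\hat t,CL]$ are then regular.

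Choose grid points $t_*\to\infty$ with $t_*\le L$ and $t_*^2s=o(m)$. By Lemma \ref{lem:gauss}(a) and (\ref{eq:R0}), $R(t_*,v)=o(m)$. On any event where $\hat t$ stays bounded, $R(\hat t,v)\ge m/C$ and both values of $k$ are $O(m)$. Lemma \ref{lem:select} shows that $\hat t\to\infty$ in probability.

\emph{Theorem \ref{thm:two}(i).} Evaluate $R_0$ and $R_1$ at $\hat t$ with $v=1$, and put $\bar k=S+R_0+\sqrt n$. Lemma \ref{lem:gauss}(b)--(c) and (\ref{eq:decay}) give
\[
R(\hat t,1)=R_0+R_1+o_p(\bar k),\qquad R(q\hat t,1)\le q(S+R_1/2)+o_p(\bar k).
\]
Since $\kappa q<2$, Lemma \ref{lem:select} yields $R_0\le\kappa qS+o_p(\bar k)$. Thus $\bar k=O_p(S+\sqrt n)$. Substituting $B=S-R_0/2+o_p(S)$ in (\ref{eq:main}) completes the proof.

\emph{Theorem \ref{thm:cv}.} Apply Lemma \ref{lem:select} with a grid point in $[2\hat t,2q\hat t]$. Lemma \ref{lem:gauss}(a)--(b) and (\ref{eq:decay}) give
\[
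R_0(\hat t,v_K)\le R(\hat t,v_K)\le CS+o_p\{S+R_0(\hat t,v_K)+\sqrt n\}.
\]
So $R_0(\hat t,v_K)=O_p(S+\sqrt n)$. By (\ref{eq:R0})--(\ref{eq:decay}),
\[
R_0(\hat t,1)=R_0(\sqrt{v_K}\,\hat t,v_K)/v_K=o_p(S+\sqrt n).
\]
Lemma \ref{lem:gauss}(c) and (\ref{eq:main}) complete the proof.

\emph{Theorem \ref{thm:two}(ii).} In the Gaussian example, write $H=\omega I$ and take $m=n$ and $\delta=1/4$. Let $t$ solve $R_0(t,1)=n^{3/4}$, so that $t\asymp\sqrt{\log n}$, and place $t$ on the grid. As $\kappa q>2$, we can fix $r$ with $2q-1<r<\kappa q^2-1$. Give $s_0$ slopes the value $\theta_j=qt/\omega$ and the others zero. Choose $s_0$ so that $A=s_0t^2/\omega$ satisfies $n^{3/4}/A\to r$. Then $s\le n^{3/4}$, $R_1(t)=A$ and $S(t)=(q-1/2)A$. At every larger grid point, $R_1=2S=q^2A$.

By Lemmas \ref{lem:gauss}--\ref{lem:transfer} and (\ref{eq:decay}), $\|\hat u\|_H^2/A$ tends to $1+r$ at $t$. It tends uniformly to $q^2$ at larger grid points and to infinity at smaller ones. Since $1+r<\kappa q^2$, the rule $\hat t=t$ is $\kappa$-optimal. Yet $n\Delta_1/A\to_p(2q-1-r)/2<0$, and $A\asymp n^{3/4}$. \qed

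\subsection{Proof of Theorem \ref{thm:dense}}

Let $\vartheta\sim\Pi$ and $Z\sim\N(0,1)$ be independent. Write $\phi$ and $\bar\Phi$ for the density and survival function of $Z$. Let $\Theta_v=|\vartheta+\sqrt vZ|$ have density $p_v$ and survival function $G_v$. For $x\ge0$, put
\[
A_v(x)=E\min(\Theta_v^2,x^2),\qquad P_v(x)=xE(\Theta_v-x)_+,\qquad D_v=A_v-v(1-G_v).
\]
Stein's formula (Donoho \& Johnstone 1995) gives the risk of soft thresholding at $x$ as $r_v=A_v+2vG_v-v$. Its derivative in $x$ is $2(xG_v-vp_v)$. The function
\begin{equation}
p_v(y)e^{y^2/(2v)}\ \propto\ E\{e^{-\vartheta^2/(2v)}\cosh(\vartheta y/v)\}
\label{eq:cosh}
\end{equation}
is log-convex and strictly increasing for $y>0$. In particular, $yp_v+vp_v'>0$ there.

\begin{lem}\label{lem:key}
Let $\Pi$ be as in Theorem \ref{thm:dense}(i). If $xG_{v_K}(x)=v_Kp_{v_K}(x)$, then $A_1(x)+2P_1(x)/v_K>1$.
\end{lem}

\begin{proof}
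We first show that $D_v>0$ and $A_v+2P_v>v$ at $v=v_K$. The conditions on $\Pi$ are invariant under scaling. So for this part we rescale to $v=1$, drop the subscript, and assume that $xG=p$. Integration by parts gives
\[
0<\int_0^xy\{yp(y)+p'(y)\}\,dy=D-x(xG-p)=D .
\]
Since $A+2P=1+D+(2P-G)$, the inequality $A+2P>1$ holds whenever $2P\ge G$.

Suppose that $\Pi$ is unimodal. A convolution of symmetric unimodal laws is unimodal (Wintner 1938), so $p$ is nonincreasing and $G$ is convex. Integrating the positive part of the tangent to $G$ at $x$ gives
\[
E(\Theta-x)_+=\int_x^\infty G\ge\frac{G(x)^2}{2p(x)}=\frac{G(x)}{2x}.
\]
This is $2P\ge G$.

Suppose instead that $\Pi\{0\}\ge2/3$, and let $\chi(x)=E(Z-x)_+$. Conditionally on $\vartheta$, the quantity $xG-p$ equals $-2\chi(x)$ at $\vartheta=0$ and never exceeds $x$. So $x\ge4\chi(x)$. Since $\chi$ decreases and $\chi(1/\sqrt3)>0.17$, we have $x>1/\sqrt3$. Sampford (1953) proved that $\bar\Phi(x)/\phi(x)<4/(3x+\sqrt{x^2+8})$ for $x>-1$. Hence
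\[
\frac{x\chi(x)}{\bar\Phi(x)}>\frac{2x}{x+\sqrt{x^2+8}} .
\]
The right side exceeds $1/3$ for $x>1/\sqrt3$, and is at least $1/2$ for $x\ge1$. As $p/\phi$ is increasing, $E(\Theta-x\mid\Theta>x)\ge\chi(x)/\bar\Phi(x)$. This gives $2P\ge G$ if $x\ge1$.

For $1/\sqrt3<x<1$, let $\Xi(b)$ be the value of $A+2P-2x(xG-p)$ when $\vartheta$ equals the constant $b$. Write $p^b(y)=\phi(y-b)+\phi(y+b)$. Differentiation gives
\[
\Xi'(b)=2\int_0^x\!\int_0^bp^{b'}(y)\,db'\,dy-2xb\,p^b(x).
\]
The inner integral equals $\Pr(|y+Z|\le b)$, which decreases in $y$. For $x\le1$, the function $p^b(x)=2\phi(x)e^{-b^2/2}\cosh(bx)$ decreases in $b$. Thus $\Xi'\ge0$, and
\[
A+2P=E\,\Xi(\vartheta)\ge\Xi(0)=1-2\bar\Phi(x)+6x\chi(x)>1 .
\]

Now undo the scaling, hold $x$ fixed, and let $v$ vary in $[1,v_K]$. The heat equation gives
\[
\partial_vA_v=1-G_v-xp_v,\qquad\partial_vP_v=xp_v/2,\qquad\partial_vG_v=-p_v'/2 .
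\]
So $\partial_vD_v=-xp_v/2-(xp_v+vp_v')/2<0$, and $D_v>0$ throughout. Therefore
\[
\partial_v\Big(\frac{A_v}v+\frac{2P_v}{v_K}\Big)=-\frac{D_v}{v^2}-xp_v\Big(\frac1v-\frac1{v_K}\Big)<0 .
\]
The differentiated expression exceeds 1 at $v=v_K$, and hence at $v=1$.
\end{proof}

We return to the theorem. Assumption \ref{ass:dense} gives $m=O(s)$ and $R_1\le\omega\sum_{j\ge1}\theta_j^2=O(m)$. So every $t$ is regular and $k=O(m)$. The Gaussian problem separates over coordinates, and the intercept contributes $O(1)$. With $x=t/\sigma$,
\[
\frac{R(t,v)}m\to\frac{\sigma^2}\omega r_v(x),\qquad
\frac{B(t,1)}m\to\frac{\sigma^2}{2\omega}\{A_1(x)+2P_1(x)-1\}.
\]
The first limit is uniform in $x\ge0$, because the soft-thresholding error is 1-Lipschitz in $\vartheta$.

The derivative of $r_v$ is negative at zero. By (\ref{eq:cosh}), there is $\gamma>0$ such that, for all large $x$,
\[
\frac{G_v(x)}{p_v(x)}\ge\int_0^\infty e^{-(x/v-\gamma)y-y^2/(2v)}dy=\frac v{x-v\gamma}-O(x^{-3})>\frac vx .
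\]
So the derivative is positive for large $x$. The minimizers of $r_{v_K}$ therefore form a compact set $\mathcal X\subset(0,\infty)$, and each satisfies $xG_{v_K}=v_Kp_{v_K}$. By Lemma \ref{lem:select} and $q\to1$, the distance from $\hat t/\sigma$ to $\mathcal X$ tends to zero in probability.

As a function of $t$, the optimal value $n\Delta_1$ is concave, with supergradient $|\theta+\hat u_t|_1$. By Lemma \ref{lem:transfer}, $n\Delta_1/m$ converges pointwise in probability to the continuously differentiable limit of $B/m$. Concavity implies that the values and the supergradients converge uniformly on compact subsets of $(0,\infty)$. The derivative of $A_1+2P_1$ in $x$ is $2P_1/x$. Thus, uniformly on such sets,
\begin{equation}
\frac nm\Delta_a\to_p\frac{\sigma^2}{2\omega}\{A_1(x)+2aP_1(x)-1\}.
\label{eq:limit}
\end{equation}
Part (i) follows from Lemma \ref{lem:key}, since $1/v_K=1-1/K$.

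For (ii) and (iii), let $b\to\infty$ in the limiting expressions, and take $x\in\mathcal X$. The inequality $r_{v_K}(x)\le r_{v_K}(0)=v_K$ gives $A_{v_K}(x)\le4$. As $G_{v_K}(3)\to1$, eventually $x<3$. Then $x=\{1+o(1)\}v_Kp_{v_K}(x)$, uniformly over $\mathcal X$.

For the uniform law, $p_{v_K}\le1/b$, so
\[
A_1+2aP_1\le x^2+2ax(b/2+1)\le av_K+o(1).
\]
This is below 1 for large $b$ when $a<1-1/K$. For the point mass, $p_{v_K}$ is exponentially small in $b$ on $[0,3]$. Then $xb\to0$, and $A_1+2aP_1\to0$ for every fixed $a$. In both cases, for a large fixed $b$, the limit in (\ref{eq:limit}) is negative on $\mathcal X$. \qed

\end{document}
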